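# The concentration of the shooting experiment on master knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** Gomory's shooting experiment measures a facet by the probability that a random ray hits it. Computations suggest that a small share of the facets of a master polyhedron receives most of the hits. We prove this for the master knapsack polytope of order $n$, with rays shot from the origin in the superadditive representation. The polytope has $e^{\Theta(n)}$ facets. For every $0<\delta\le 1/2$, an explicit family of $\exp(O(\sqrt{n\log(1/\delta)}))$ of them is hit with probability at least $1-\delta$. When $\log^8 n\le\log(1/\delta)\le n$, we show that no family of facets improves this exponent by more than a constant factor. We also show that the facet hit has $O(\sqrt n)$ distinct coefficients on average, and that each $1/k$-facet is hit with probability at most $(k/2)^{-c}$ for an absolute constant $c>0$.

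**Mathematics Subject Classification** 90C10 · 90C27 · 60G50

## 1 Introduction

The *master knapsack polytope* of order $n$ is

$$P(K(n))=\operatorname{conv}\Big\{t\in\mathbb Z^n_+:\ \sum_{i=1}^n i\,t_i=n\Big\}.$$

Its facets other than the non-negativity constraints are the *knapsack facets*. Following Shim, Chopra and Cao [14], we write each of them as $\xi t\le 1$ with $\xi_1=0$ and $\xi_n=1$. Such a facet is a *$1/k$-facet* if $k$ is the least positive integer for which every coefficient is a multiple of $1/k$ or equals $1/2$.

A cutting plane method can use only a small part of these facets, so one wants to know how many of them matter. Shim et al. [14] measure a facet by the worst case loss caused by deleting it. They compute this loss for $n\le 26$ and bound it for several classes of $1/k$-facets. For larger $n$, their computational evidence comes from Gomory's shooting experiment [5, 9]. That experiment is the subject of this paper.

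Deleting the slack variable $t_1$ turns $P(K(n))$ into a full dimensional polytope with a vertex at the origin. A *shot* is a ray from the origin whose direction $v$ is uniform on the non-negative part of the unit sphere. It leaves the polytope through the knapsack facet that maximizes $\xi v$. This facet is almost surely unique, and we denote it by $\hat\xi$. The *size* of a knapsack facet $\xi$ is $\Pr(\hat\xi=\xi)$. The number of facets needed to absorb all but a fraction $\delta$ of the shots is

$$N(n,\delta)=\min\{|\mathcal F|:\ \mathcal F\text{ is a set of knapsack facets and }\Pr(\hat\xi\in\mathcal F)\ge 1-\delta\}.$$

Throughout the paper, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ exceeds an absolute constant. Our main result is the following.

**Theorem 1.1**

(a) *If $0<\delta\le 1/2$, then $\log N(n,\delta)\le C\sqrt{n\log(1/\delta)}$.*

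(b) *If $\log^8 n\le \log(1/\delta)\le n$, then $\log N(n,\delta)\ge c\sqrt{n\log(1/\delta)}$.*

There are $e^{\Theta(n)}$ knapsack facets (Corollary 7.1). Thus an exponentially small fraction of them, $e^{O(\sqrt n)}$ in number, absorbs 99% of the shots. For fixed $\delta$ we prove only the upper bound. We do not decide whether polynomially many facets suffice in that case.

Both bounds come from studying the number of distinct coefficients. Let $s(\xi)$ be the number of indices $2\le a<n/2$ with $\xi_a>\xi_{a-1}$. A knapsack facet has between $2s(\xi)+1$ and $2s(\xi)+3$ distinct coefficients.

**Theorem 1.2**

(a) *For every $\sigma\ge0$, $\ \Pr(s(\hat\xi)\ge\sigma)\le 3e^{-c\sigma^2/n}$.*

(b) *For $\sqrt n\log^{7/2}n\le\sigma\le cn$, $\ \Pr(s(\hat\xi)\ge\sigma)\ge e^{-C\sigma^2/n}$.*

**Theorem 1.3** *The size of every knapsack facet $\xi$ lies between $n^{-C(s(\xi)+1)}$ and $e^{-cs(\xi)}$. In particular, the size of every $1/k$-facet lies between $n^{-Ck}$ and $(k/2)^{-c}$.*

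The last bound does not depend on $n$. For single facets it supports Observation 5 of [14], that size decreases with $k$.

In Sect. 2, we count facets by the positions at which their coefficients increase. In Sect. 3, we express a shot as a random walk. Section 4 proves Theorem 1.3. In Sect. 5, we show that the walk must have small variation along these positions, which gives part (a) of Theorems 1.1 and 1.2. In Sect. 6, we add a small drift to the walk and identify the facet hit by primal and dual certificates. Section 7 deduces part (b) of both theorems.

Gomory, Johnson and Evans [9] observed the concentration of hits for cyclic group polyhedra; see also Dash and Günlük [7]. Chopra, Shim and Steffy [5, 6] ran the experiment on $P(K(n))$ and found the $1/k$-facets with $k$ dividing 6 or 8 to be strong. Hunsaker, Johnson and Tovey [11] studied the complexity of performing a shot. We know of no earlier subexponential upper bound on $N(n,\delta)$. On the probabilistic side, Angel, Balka and Peres [1] used variation bounds to show that monotone subsequences of a random walk have length at most $n^{1/2+o(1)}$. We have additional control of the walk between the selected indices, and Spitzer's identity [15] then gives $O(\sqrt n)$. Certificates that pair a piecewise linear valid function with a perfect packing are familiar from bin packing with continuous size distributions [12, 13]. We need such a certificate to hold exactly on a sparse random set of sizes.

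## 2 Characterization of knapsack facets by their steps

We use the theorem of Gomory [8] and Aráoz [2] in the form given in [14, Theorem 2.1].

**Theorem 2.1** *The knapsack facets are the vertices of the polytope $\Xi(n)$ defined by $\xi_1=0$, $\xi_n=1$, the equations $\xi_i+\xi_{n-i}=1$ for $1\le i<n$, and the inequalities $\xi_i+\xi_j\le\xi_{i+j}$ for $i+j<n$.*

Let $m=\lfloor (n-1)/2\rfloor$. A point of $\Xi(n)$ is determined by $\xi_2,\dots,\xi_m$. Given the equations, the inequalities say that $\xi_i+\xi_j+\xi_l\le1$ for all positive $i,j,l$ with sum $n$. According as the largest index is above, below or equal to $n/2$, they become

$$\xi_i+\xi_j\le\xi_{i+j}\qquad\text{for } i+j\le m,\tag{1}$$

$$\xi_i+\xi_j+\xi_l\le 1\qquad\text{for } i+j+l=n,\ \ i,j,l\le m,\tag{2}$$

$$\xi_i+\xi_j\le 1/2\qquad\text{for } i+j=n/2.\tag{3}$$

Every point of $\Xi(n)$ is non-decreasing, so $0=\xi_1\le\dots\le\xi_m\le 1/2$.

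### 2.1 Steps and landings

A *step* of $\xi\in\Xi(n)$ is an index $a\in\{2,\dots,m\}$ with $\xi_a>\xi_{a-1}$. Thus $s(\xi)$ is the number of steps.

For a set $A=\{a_1<\dots<a_s\}\subseteq\{2,\dots,m\}$, put $a_{s+1}=m+1$ and $g_r=a_{r+1}-a_r$. The *length* of $A$ is

$$\ell(A)=\sum_{r=1}^s\log_2(2g_r).$$

Note that $s\le\ell(A)\le n$. If $A$ is the set of steps of $\xi$, we write $\ell(\xi)=\ell(A)$. In that case $\xi$ vanishes on the *zero landing* $[1,a_1)$ and is constant on each *positive landing* $[a_r,a_{r+1})$.

### 2.2 The number of short facets

The next proof compares volumes of normal cones, a standard device (see, e.g., [4]).

**Lemma 2.2** *At most $6^s$ knapsack facets have a given set of $s$ steps. A $1/k$-facet with $s$ steps satisfies $s\le k\le 2\cdot 3^s$.*

*Proof* The case $s=0$ is immediate. Otherwise, the facets with step set $A$ are vertices of the face of $\Xi(n)$ on which $\xi_j=\xi_{j-1}$ for $j\in\{2,\dots,m\}\setminus A$. Use the values on the $s$ positive landings as coordinates on this face. Then (1)–(3) have integer normals of $\ell_1$-norm at most 3.

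At each vertex choose $s$ linearly independent binding normals. With the origin they span a simplex of volume at least $1/s!$. An objective in the interior of this simplex is maximized only at that vertex, so the simplices have disjoint interiors. They all lie in the $\ell_1$-ball of radius 3, whose volume is $6^s/s!$. This proves the first claim.

The chosen normals have determinant at most $3^s$ in absolute value, and the right hand sides are multiples of $1/2$. Cramer's rule gives $k\le2\cdot3^s$. Finally, $s\le k$ because a $1/k$-facet has at most $k$ distinct coefficients in $(0,1/2]$. □

**Lemma 2.3** *At most $2\cdot 24^{\sigma}$ knapsack facets satisfy $\ell(\xi)\le\sigma$.*

*Proof* A set $A$ is determined by $(g_1,\dots,g_s)$. Hence

$$\sum_A4^{-\ell(A)}\le\sum_{s\ge0}\Big(\sum_{g\ge1}(2g)^{-2}\Big)^s\le2 .$$

So at most $2\cdot4^\sigma$ sets have length at most $\sigma$. Each has at most $\sigma$ elements, and Lemma 2.2 applies. □

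## 3 A general approach to the shooting experiment

Since the length of $v$ is irrelevant, we may take its coordinates to be absolute values of independent standard Gaussian variables. Put

$$X_i=v_i-v_{n-i}\quad(2\le i\le m),\qquad S_j=\sum_{i=j}^mX_i,\qquad S_{m+1}=0 .$$

The $X_i$ are independent and identically distributed. On $\Xi(n)$, the objective $\xi v$ differs by a constant from

$$X\xi=\sum_{i=2}^mX_i\xi_i=\sum_{j=2}^m(\xi_j-\xi_{j-1})S_j.\tag{4}$$

Thus $\hat\xi$ is the almost surely unique maximizer of (4) over $\Xi(n)$. Our upper bounds use the following necessary condition for optimality.

**Lemma 3.1** *Let $\xi$ maximize (4) over $\Xi(n)$. Let $\psi_1=0$ and $\psi_2,\dots,\psi_m\ge0$. Suppose that $\psi_{i+j}\le\psi_i+\psi_j$ whenever (1) is binding at $\xi$. Then $\sum_{i=2}^m X_i\psi_i\ge0$.*

*Proof* For small $\varepsilon>0$, the vector $\xi-\varepsilon\psi$ satisfies (1)–(3). □

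### 3.1 Some useful results

Let $X$ denote a variable with the law of the $X_i$. Its density is

$$f(x)=\frac2\pi e^{-x^2/4}\int_{|x|/2}^\infty e^{-y^2}dy .$$

It is symmetric and log-concave, and $|(\log f)'(x)|\le C(1+|x|)$ for $x\ne0$. Gaussian concentration gives $\mathbb E e^{\theta X}\le e^{\theta^2}$.

Let $T_0=0,T_1,T_2,\dots$ be the partial sums of independent copies of $X$, and let $f_k$ be the density of $T_k$. The maximum of a log-concave density is within a constant factor of the reciprocal of its standard deviation. Therefore

$$ck^{-1/2}\le f_k(0)=\max f_k\le Ck^{-1/2}.\tag{5}$$

We use two classical identities, valid for every random walk with independent, identically distributed, integrable increments. Write $T^*_g=\max_{0\le k\le g}T_k$. Spitzer's identity [15] for the pair $(T_g^*,T_g^*-T_g)$ gives, for $\kappa>0$ and $|z|<1$,

$$1+\sum_{g\ge1}z^g\,\mathbb E e^{-\kappa(2T_g^*-T_g)}=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\,\mathbb E e^{-\kappa|T_k|}\Big).\tag{6}$$

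Kac's formula (see [15]) is $\mathbb ET_g^*=\sum_{k=1}^g\mathbb ET_k^+/k$, where $x^+=\max(x,0)$. Taking differences and reversing time gives

$$\mathbb E\Big(\min_{1\le k\le g}T_k\Big)^+=\frac{\mathbb ET_g^+}{g}.\tag{7}$$

Finally, a *tail sum* of a finite sequence is the sum of a final segment. Every sequence with non-positive sum has a cyclic rotation whose tail sums are all non-positive. Consequently,

$$\Pr(\text{all tail sums of $k$ independent copies of $X$ are}\le 0)\ge \frac1{2k}.\tag{8}$$

## 4 The size of a single facet

*Proof of Theorem 1.3* Let $\xi$ have $s$ steps. The statement about $1/k$-facets follows from the first statement and Lemma 2.2.

For the upper bound, suppose that (1) is binding and that $i+j$ is a step. Then $i\ne 1$, since otherwise $\xi_j=\xi_{j+1}$. If $i$ were not a step, we would have $\xi_{i+j-1}\ge\xi_{i-1}+\xi_j=\xi_{i+j}$, which is impossible. So $i$ is a step, and likewise $j$.

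Hence Lemma 3.1 allows every $\psi$ that takes values in $[1,2]$ on the steps and vanishes elsewhere. If $\xi$ is hit, it follows that

$$\sum_{r=1}^s\big(X_{a_r}^+-2(-X_{a_r})^+\big)\ge0 .$$

The terms are independent and identically distributed, with negative mean and finite exponential moments. By Chernoff's bound this event has probability at most $e^{-cs}$.

For the lower bound, let $Z$ be the set of $z=(z_2,\dots,z_m)$ such that $|z_i|\le n$, all tail sums within each landing are non-positive, and the sum over each positive landing is zero. By (4), every objective $z\in Z$ is maximized at $\xi$.

As in Lemma 2.2, choose binding normals $\alpha_1,\dots,\alpha_s$ of (1)–(3) whose sums over the positive landings form a nonsingular matrix. Then $\xi$ also maximizes

$$z+\sum_{r=1}^s y_r\alpha_r\qquad\text{for all } z\in Z,\ y\in[0,n^{-2}]^s.$$

Parametrize $Z$ by its coordinates outside the steps. This linear map of $(z,y)$ has a nonzero integer determinant. The added vector has $\ell_1$-norm at most $3/n$, so it changes the density $\prod_i f(z_i)$ by a bounded factor. The size of $\xi$ is therefore at least

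$$c\,n^{-2s}\int_Z\prod_i f(z_i)\,dz .$$

The integral factors over the landings. By cyclic rotation and (5), a positive landing with $g$ indices contributes at least

$$g^{-1}\big(f_g(0)-Cg\Pr(|X|>n)\big)\ge cn^{-3/2}.$$

By (8), the zero landing contributes at least $c/n$. This gives the lower bound. □

## 5 A global upper bound for the number of facets needed

In this section, we show that the facet hit is usually short. For $2\le a<a'\le m+1$, and for a set $A$ as in Sect. 2.1, define

$$\beta(a,a')=2\max_{a\le j\le a'}S_j-S_a-S_{a'},\qquad \beta(A)=\sum_{r=1}^s\beta(a_r,a_{r+1}).$$

**Lemma 5.1** *If $\xi$ maximizes (4) and has step set $A\neq\emptyset$, then $\beta(A)\le3S_{a_1}$.*

*Proof* Let $j_r$ maximize $S_j$ over $a_r\le j\le a_{r+1}$. Define $\psi=0$ on the zero landing, $\psi=2$ on $[a_r,j_r)$, and $\psi=1$ on $[j_r,a_{r+1})$.

Consider a binding constraint (1) with $i\le j$. If $i\ge a_1$, then $\psi_{i+j}\le2\le\psi_i+\psi_j$. If $i<a_1$, then $\xi_j=\xi_{i+j}$. In that case $j$ and $i+j$ lie in the same landing, where $\psi$ is non-increasing. So Lemma 3.1 applies and gives

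$$0\le\sum_r\big[2(S_{a_r}-S_{j_r})+(S_{j_r}-S_{a_{r+1}})\big]=S_{a_1}-\sum_r(S_{j_r}-S_{a_r}).$$

The lemma follows because $\beta(A)=2\sum_r(S_{j_r}-S_{a_r})+S_{a_1}$. □

The next lemma controls all sets $A$ at once.

**Lemma 5.2** *There is an absolute constant $\kappa>0$ such that*

$$\mathbb E\sum_{A\subseteq\{2,\dots,m\}}2^{\ell(A)/4}e^{-\kappa\beta(A)}\le2 .$$

*Proof* For fixed $A$, the variables $\beta(a_r,a_{r+1})$ are independent, and the $r$th has the law of $2T^*_{g_r}-T_{g_r}$. The expectation is therefore at most $\sum_{s\ge0}\Phi^s$, where

$$\Phi=\sum_{g\ge1}(2g)^{1/4}\,\mathbb Ee^{-\kappa(2T_g^*-T_g)}.$$

The weight $(2g)^{1/4}$ is submultiplicative, because $2(g+g')\le 4gg'$. Expanding the exponential in (6) and comparing coefficients, we obtain

$$1+\Phi\le\exp\Big(\sum_{k\ge1}\frac{(2k)^{1/4}}{k}\,\mathbb Ee^{-\kappa|T_k|}\Big).$$

By (5), $\mathbb Ee^{-\kappa|T_k|}\le C/(\kappa\sqrt k)$. Hence $1+\Phi\le e^{C/\kappa}$, and $\Phi\le1/2$ for large $\kappa$. □

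**Theorem 5.3** *For every $\sigma\ge0$, $\ \Pr(\ell(\hat\xi)\ge\sigma)\le3e^{-c\sigma^2/n}$.*

*Proof* We may assume $0<\sigma\le n$. Note that $(\log2)/4>1/6$. By Lemma 5.2 and Markov's inequality, outside an event of probability at most $2e^{-\sigma/12}$, every set $A$ satisfies

$$\ell(A)/6\le\kappa\beta(A)+\sigma/12 .$$

If this holds and $\ell(\hat\xi)\ge\sigma$, then Lemma 5.1 gives $\max_jS_j\ge\sigma/(36\kappa)$. Doob's inequality and $\mathbb Ee^{\theta X}\le e^{\theta^2}$ give $\Pr(\max_jS_j\ge x)\le e^{-x^2/(2n)}$ for $x>0$. Adding the two probabilities and using $\sigma\ge\sigma^2/n$ completes the proof. □

*Proof of Theorems 1.1(a) and 1.2(a)* Theorem 1.2(a) follows from $s(\xi)\le\ell(\xi)$. For Theorem 1.1(a), take the knapsack facets with

$$\ell(\xi)\le C\sqrt{n\log(1/\delta)}.$$

For large $C$, Theorem 5.3 shows that they are missed with probability at most $\delta$. Lemma 2.3 bounds their number. □

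## 6 Shots that hit facets with many steps

We now construct shots for which the steps of $\hat\xi$ are exactly the records of $S$ in an interval. Put

$$M_j=\max_{j\le i\le m+1}S_i,\qquad h_a=M_a-M_{a+1}=\Big(\min_{a\le j\le m}(X_a+\dots+X_j)\Big)^+ .$$

We regard $h_a$ as a demand for items of size $a$. By (4), every $\xi\in\Xi(n)$ satisfies

$$X\xi\le\sum_{j=2}^m(\xi_j-\xi_{j-1})M_j=\sum_{a=2}^mh_a\xi_a.\tag{9}$$

Equality holds if $h_a>0$ at every step $a$ of $\xi$.

### 6.1 A primal certificate

Let $a_*=\lfloor n/4\rfloor+1$ and $x_a=12a/n-4$. Then $x_a\in(-1,2)$ for $a_*\le a\le m$. Three indices sum to $n$ exactly when their values $x_a$ sum to zero.

Let $b$ be the first index in $(n/3,m]$ with $\sum_{a=a_*}^bh_ax_a\ge0$. We call the shot *balanced* if $b$ exists and $x_b>1/2$. For a balanced shot, the sum up to $b-1$ is negative, so $h_b>0$. Put $\tilde h_a=h_a$ for $a_*\le a<b$ and $\tilde h_a=0$ outside $[a_*,b]$, and choose $\tilde h_b\in(0,h_b]$ so that

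$$\sum_a\tilde h_ax_a=0 .\tag{10}$$

Let $H=\sum_a\tilde h_a$ and $R=\{a:\tilde h_a>0\}$. These objects depend only on $X_{a_*},\dots,X_m$.

By (10), the demand $\tilde h$ has average size $n/3$. The condition that we will need is the dual form of packing it perfectly into triples:

$$\sum_a\tilde h_a\xi_a\le H/3\qquad\text{for all }\xi\in\Xi(n).\tag{11}$$

**Lemma 6.1** *Suppose that the shot is balanced, that (11) holds, and that all tail sums of $X_2,\dots,X_{a_*-1}$ are non-positive. Then (4) is maximized by a point of $\Xi(n)$ whose set of steps is $R$.*

*Proof* The function $\varphi(a)=\frac13+\frac{x_a}{6x_b}$ is positive and strictly increasing on $[a_*,m]$, and $\varphi(b)=1/2$. For $i\le m$, define

$$\xi^*_i=\max\big(\{0\}\cup\{\varphi(a):a\in R,\ a\le i\}\big).$$

This vector is non-decreasing, is at most $1/2$, vanishes for $i\le n/4$, and has step set $R$.

In (1) and (3) the smaller of $i,j$ is at most $n/4$, so these constraints hold. Constraint (2) holds if one of its terms is zero. Otherwise its left side is at most $\varphi(i)+\varphi(j)+\varphi(l)=1$. Hence $\xi^*\in\Xi(n)$.

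The assumption on tail sums gives $h_a=0$ for $a<a_*$. So $h-\tilde h$ is supported on $[b,m]$, where $\xi^*=1/2$. By (10) and the equality case of (9),

$$X\xi^*=\frac H3+\frac12\sum_a(h_a-\tilde h_a).$$

By (9), (11) and $\xi_a\le1/2$, no point of $\Xi(n)$ has a larger value. □

### 6.2 A packing lemma

The next lemma derives the exact inequality (11) from an approximate packing that is well spread. It is a stability statement for Cauchy's equation, in the spirit of linearity testing [3].

Let $U$ be the uniform probability measure on $[-1,1]$. For $x,y\in[-2,2]$, put

$$Q(x,y)=\begin{cases}2\max(|x|,|y|,|x+y|)&\text{if }|x+y|\le1,\\0&\text{otherwise.}\end{cases}$$

On $[-1,1]^2$ this is the hexagonal density of Gross and Wagner [10]. We have $0\le Q\le4$, and $Q$ has uniformly bounded variation in each variable. Direct integration gives

$$\int Q(x,y)\,dU(y)=x^2+(1-x^2)=1\qquad\text{for }|x|\le1.\tag{12}$$

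**Lemma 6.2** *There is an absolute constant $\eta>0$ with the following property. Let $\nu$ be a probability measure with mean zero and finite support $V\subset[-2,2]$. Let $\gamma$ be a non-negative measure on $\{(x,y,z)\in V^3:x+y+z=0\}$ that is invariant under permutations of the coordinates. Suppose that*

(a) *$|\nu(I)-U(I)|\le\eta$ for every interval $I$;*

(b) *each one dimensional marginal of $\gamma$ lies between $(1-\eta)\nu$ and $(1+\eta)\nu$;*

(c) *for all functions $\phi,\phi'$ on $V$,*

$$\Big|\int\phi(x)\phi'(y)\,d\gamma-\iint Q(x,y)\phi(x)\phi'(y)\,d\nu(x)\,d\nu(y)\Big|\le\eta\,\|\phi\|_{L^2(\nu)}\|\phi'\|_{L^2(\nu)}.$$

*Then every function $u$ on $V$ with $u(x)+u(y)+u(z)\ge0$ on the support of $\gamma$ satisfies $\int u\,d\nu\ge0$.*

*Proof* Suppose there is a sequence of counterexamples $(\nu_j,\gamma_j,u_j)$ with parameters $\eta_j\to0$. We omit $j$ until we pass to the limit. Norms are taken with respect to $\nu$.

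Subtracting a multiple of $x$ from $u$ changes neither $\int u\,d\nu<0$ nor $\Delta=u(x)+u(y)+u(z)\ge 0$. After scaling, we may therefore assume

$$\|u\|_1=\min_{\alpha\in\mathbb R}\|u-\alpha x\|_1=1.\tag{13}$$

By (b),

$$0\le\int\Delta\,d\gamma\le3\int u\,d\nu+3\eta\le3\eta.\tag{14}$$

*Step 1: the large values of $u$ contribute little.* Let $G(r)=\nu(|u|>r)$. Then $G(r)\le1/r$ and $\int_0^\infty G=1$. Applying (c) to indicator functions gives

$$\gamma\big(|u(x)|>r/4,\ |u(y)|>r/4\big)\le4G(r/4)^2+\eta G(r/4).$$

Fix a triple, and consider the set of $r>0$ for which $|u(x)|>r$ and $|u(y)|,|u(z)|\le r/4$. If it is nonempty, its Lebesgue measure is at most $|u(x)|\le2|\Delta|$. Hence, for every $r_0>0$,

$$2\int\Delta\,d\gamma\ge\int_{r_0}^\infty\big[(1-\eta)G(r)-8G(r/4)^2-2\eta G(r/4)\big]dr .$$

Together with (14), this gives $(1-\eta)\int_{r_0}^\infty G\le128/r_0+14\eta$. Take $r_0=\eta^{-1/2}$, and let $\bar u=\max(-r_0,\min(u,r_0))$. Then

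$$\|u-\bar u\|_1\le C\sqrt\eta.\tag{15}$$

*Step 2: $u$ is close to a function of bounded variation.* For $x\in[-2,2]$, define

$$w(x)=-2\int Q(x,y)u(y)\,d\nu(y).$$

Let $|\phi|\le1$. By (14) and symmetry,

$$\int\phi(x)u(x)\,d\gamma+2\int\phi(x)u(y)\,d\gamma=O(\eta).$$

By (b), the first term is $\int\phi u\,d\nu+O(\eta)$. In the second term, replace $u$ by $\bar u$, apply (c), and then replace $\bar u$ by $u$. By (15) and $\eta r_0=\sqrt\eta$, that term equals $-\int\phi w\,d\nu+O(\sqrt\eta)$. Taking $\phi$ to be the sign of $u-w$ gives

$$\|u-w\|_1\le C\sqrt\eta.\tag{16}$$

*Step 3: the limit is linear.* The functions $w_j$ are uniformly bounded and have uniformly bounded variation. Apply Helly's selection theorem to their monotone parts. Along a subsequence there is a function $w_\infty$ of bounded variation such that, for all but countably many $x$, we have $w_j(y_j)\to w_\infty(x)$ whenever $y_j\to x$.

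By (a), $\nu_j$ converges weakly to $U$, which has no atoms. Hence $\int|w_j-w_\infty|\,d\nu_j\to0$. By (16),

$$\int|u_j-w_\infty|\,d\nu_j\to0.\tag{17}$$

Now (b) and (14) give $\int|w_\infty(x)+w_\infty(y)+w_\infty(z)|\,d\gamma_j\to0$.

By (a) and (c), the $(x,y)$-marginal of $\gamma_j$ converges weakly to $Q\,dU\,dU$. As a function of $(x,y)$, the last integrand is bounded and almost everywhere continuous. Therefore

$$w_\infty(x)+w_\infty(y)+w_\infty(-x-y)=0$$

almost everywhere on the hexagon $|x|,|y|,|x+y|<1$. Applying $\partial_x\partial_y$ in the sense of distributions shows that $w_\infty''=0$ on $(-1,1)$. The equation also forces the constant term to vanish. So $w_\infty(x)=\alpha x$ almost everywhere on $(-1,1)$ for some $\alpha$.

It follows that $\int|w_\infty-\alpha x|\,d\nu_j\to0$. Together with (17), this contradicts (13). □

### 6.3 A dual certificate

We verify the hypotheses of Lemma 6.2 after giving the walk a drift. Put $\Lambda=\log n$, and let

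$$0<\theta\le1,\qquad n\theta^2\ge\Lambda^7.\tag{18}$$

Under the law $\Pr_\theta$, let $X_1,X_2,\dots$ be an infinite independent sequence with density $f(x)e^{\theta x}/\mathbb Ee^{\theta X}$. In this subsection and the Appendix, $T_k$ denotes the walk with these increments.

The new density is log-concave and has sub-Gaussian tails, uniformly in $\theta$. The second derivative of $\log \mathbb Ee^{\theta X}$ lies between two positive constants on $[0,1]$. Hence the new mean $\mu$ satisfies $c\theta\le\mu\le C\theta$, and

$$\Pr\nolimits_\theta(T_k\le0)\le\mathbb E_\theta e^{-\theta T_k}=(\mathbb Ee^{\theta X})^{-k}\le e^{-c\theta^2k}.$$

Choose $W=\lceil C\theta^{-2}\Lambda\rceil$ so that $\sum_{k\ge W}\Pr_\theta(T_k\le0)\le n^{-2}$. By (18), $W\le Cn/\Lambda^6$. Define the local version of the demand by

$$d_a=\Big(\min_{a\le j<a+W}(X_a+\dots+X_j)\Big)^+ .$$

With probability at least $1-1/n$, every sum of $W$ or more consecutive terms of $X_1,\dots,X_n$ is positive. In that case

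$$h_a=d_a\qquad\text{for }a_*\le a\le m+1-W.\tag{19}$$

By (7), the mean of $d_a$ is

$$\bar d=\mathbb E_\theta T_W^+/W=\mu+O(W^{-1/2})=(1+o(1))\mu .$$

Let $\rho(g)=\Pr_\theta(T_1>0,\dots,T_g>0)$. If the $g$ partial sums that start with the second increment are positive, then $\min_{1\le k\le g+1}T_k=T_1$. So (7) gives $\rho(g)\,\mathbb E_\theta X_1^+\le\mathbb E_\theta T_{g+1}^+/(g+1)$, and hence

$$\rho(g)\le C(\theta+g^{-1/2}).\tag{20}$$

The following concentration estimate is proved in the Appendix.

**Lemma 6.3** *Let $I,J,L\subseteq[1,n]$ be intervals of integers, with $L$ at distance at least $W$ from $I\cup J$. Write $a''=n-a-a'$. Let $\zeta(a,a')\in[-4,4]$ be deterministic and vanish unless $a\in I$, $a'\in J$ and $a''\in L$. Put $p=\lceil\Lambda\rceil$. Then the spectral norm of the matrix*

$$\Big(\zeta(a,a')\sqrt{d_ad_{a'}}\,(d_{a''}-\bar d)\Big)_{a,a'}$$

*and each of the sums $\sum_{a'}\zeta(a,a')\,d_{a'}(d_{a''}-\bar d)$ have $L^p(\Pr_\theta)$-norm at most $C\Lambda^3\sqrt{n\theta^2}$.*

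For this $p$, the maximum of $n^{O(1)}$ random variables has $L^p$-norm at most a constant times the largest individual norm. We use this fact several times.

**Lemma 6.4** *There is an absolute constant $c_1\in(0,1]$ such that, under (18), the following event has $\Pr_\theta$-probability at least $1/2$: the shot is balanced, (11) holds, $|R|\ge c_1\theta n$, and $S_{a_*}\le\mu n$.*

*Proof* Here $o(1)$ denotes a quantity that tends to zero in probability, uniformly in $\theta$.

*The distribution of the demand.* Kolmogorov's inequality gives

$$\max_{a_*\le j\le m+1}|S_j-\mu(m+1-j)|=o(1)\,\mu n .$$

The same estimate then holds for $M_j$. Since $h_a=M_a-M_{a+1}$, we have $\sum_{a\in I}h_a=\mu|I|+o(1)\mu n$, uniformly over intervals $I\subseteq[a_*,m]$. Summation by parts gives, uniformly in $j$,

$$\sum_{a=a_*}^jh_ax_a=\frac{\mu n}{24}\big(x_j^2-1+o(1)\big).$$

Thus, with probability tending to 1, the shot is balanced and $S_{a_*}\le\mu n$. Moreover, $x_b=1+o(1)$ and $H=(1+o(1))\mu n/6$. By (19), we may also assume $h_a=d_a$ on $[a_*,b]$.

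Let $\nu$ give mass $\tilde h_a/H$ to $x_a$. It has mean zero by (10), and it satisfies condition (a) of Lemma 6.2 with error $o(1)$.

*The approximate packing.* Put $q=\lceil\log\log n\rceil$. Cut $[1,n]$ into at most $q$ consecutive *zones*, all but the last of length $\lceil n/q\rceil\ge W$. Call a triple *separated* if no two of its members lie in the same zone or in adjacent zones. For $a+a'+a''=n$, let

$$\omega(a,a')=\begin{cases}2\max(|x_a|,|x_{a'}|,|x_{a''}|)&\text{if $(a,a',a'')$ is separated,}\\0&\text{otherwise,}\end{cases}$$

and define

$$\gamma(x_a,x_{a'},x_{a''})=\frac{\omega(a,a')\,\tilde h_a\tilde h_{a'}\tilde h_{a''}}{H^2\bar d}.$$

This measure is invariant under permutations. Its two dimensional marginal has density $\Gamma=\omega\,\tilde h_{a''}/\bar d$ with respect to $\nu\times\nu$. We compare $\Gamma$ with $Q$ through the kernel

$$\Gamma_0=\omega\cdot\mathbf 1[a_*\le a''\le b].$$

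The kernels $\Gamma_0$ and $Q$ are bounded and symmetric. They agree unless the triple is not separated or $x_{a''}$ is within $o(1)$ of $\pm1$. For fixed $a$, these exceptions confine $x_{a'}$ to a bounded number of intervals of length $o(1)$. Such intervals have $\nu$-measure $o(1)$. So the row integrals of $|\Gamma_0-Q|$ are uniformly $o(1)$, and Schur's test shows that $\Gamma_0-Q$ has operator norm $o(1)$ on $L^2(\nu)$.

The row integrals of $Q$ with respect to $\nu$ are $1+o(1)$, uniformly on the support of $\nu$. This follows from (12), condition (a), the bounded variation of $Q$, and $x_b=1+o(1)$.

It remains to treat $\Gamma-\Gamma_0$. After multiplication by $H\bar d\ge cn\theta^2$, its row integrals and its operator norm are

$$\sum_{a'}\omega\,\tilde h_{a'}(\tilde h_{a''}-\bar d)\qquad\text{and}\qquad\Big\|\Big(\omega\sqrt{\tilde h_a\tilde h_{a'}}\,(\tilde h_{a''}-\bar d)\Big)_{a,a'}\Big\|,\tag{21}$$

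where all three indices are restricted to $[a_*,b]$.

On this interval $\tilde h$ differs from $d$ only at $b$. Replacing $\tilde h_b$ by $d_b$ changes at most two terms of each row sum. In the matrix, making the replacement under the square root cannot decrease the norm, and making it in the last factor changes at most one entry in each row and column. The resulting errors are at most $C(1+\max_{a\le n}d_a^2)$. This has mean $O(\Lambda)$, because $d_a\le X_a^+$.

After the replacement, split (21) according to the zones of the three indices. For each possible value of $b$, this gives at most $q^3$ pieces of the form treated in Lemma 6.3. Taking the maximum over $a$ and $b$ costs only a constant factor in $L^p$. Since

$$\frac{q^3\Lambda^3\sqrt{n\theta^2}}{n\theta^2}\le q^3\Lambda^{-1/2}\to0,$$

the row integrals and the operator norm of $\Gamma-\Gamma_0$ are uniformly $o(1)$.

Hence (b) and (c) of Lemma 6.2 also hold with probability tending to 1. For any $\xi\in\Xi(n)$, the function $u(x_a)=1/3-\xi_a$ has non-negative sums on the support of $\gamma$, by (2). Lemma 6.2 now gives (11).

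*The number of steps.* Write $d_a=(X_a-D)^+$, where $D\ge0$ depends only on later increments. The function $F(y)=\Pr_\theta(X_a>y)$ is log-concave and $F(0)\ge1/2$. So $F(y+z)\le2F(y)F(z)$ for $y,z\ge0$. Conditioning on $D$ and using (20), we get

$$\mathbb E_\theta d_a^2\le C\Pr\nolimits_\theta(d_a>0)=C\rho(W)\le C\theta .$$

With probability at least $3/4$, therefore, $\sum_{a\le n}d_a^2\le C\theta n$. The Cauchy–Schwarz inequality then gives $|R|\ge H^2/(C\theta n)\ge c_1\theta n$. □

## 7 A matching lower bound

*Proof of Theorem 1.2(b)* Let $\sqrt n\,\Lambda^{7/2}\le\sigma\le c_1n$ and put $\theta=\sigma/(c_1n)$. Then (18) holds. The event $\mathcal G$ of Lemma 6.4 depends only on $X_{a_*},\dots,X_m$. Under the original law,

$$\Pr(\mathcal G)=\mathbb E_\theta\Big[\mathbf 1_{\mathcal G}\,e^{-\theta S_{a_*}}\Big](\mathbb Ee^{\theta X})^{m+1-a_*}\ge\tfrac12e^{-\theta\mu n}\ge\tfrac12e^{-C\theta^2n}.$$

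The event that all tail sums of $X_2,\dots,X_{a_*-1}$ are non-positive is independent of $\mathcal G$. By (8), it has probability at least $1/(2n)$.

When both events occur, Lemma 6.1 gives a maximizer of (4) with at least $\sigma$ steps. Almost surely this maximizer is $\hat\xi$. Since $n\theta^2\ge\log n$,

$$\Pr(s(\hat\xi)\ge\sigma)\ge\frac{e^{-C\theta^2n}}{4n}\ge e^{-C'\sigma^2/n}$$

for an absolute constant $C'$. □

*Proof of Theorem 1.1(b)* Put $\tau=\log(1/\delta)$ and $\sigma=\varepsilon\sqrt{n\tau}$, where $\varepsilon>0$ is a small absolute constant. Since $\Lambda^8\le\tau\le n$, Theorem 1.2(b) applies and gives

$$\Pr(s(\hat\xi)\ge\sigma)\ge e^{-C\sigma^2/n}=e^{-C\varepsilon^2\tau}\ge2\delta .$$

Let $\mathcal F$ be any family of knapsack facets that is missed with probability at most $\delta$. Its members with at least $\sigma$ steps have total size at least $\frac12e^{-C\sigma^2/n}$. This is at least $\frac12e^{-C\varepsilon\sigma}$, because $\sigma\le\varepsilon n$.

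By Theorem 1.3, each of these members has size at most $e^{-c\sigma}$. Hence $|\mathcal F|\ge\frac12e^{(c-C\varepsilon)\sigma}$. Taking $\varepsilon\le c/(2C)$ completes the proof. □

**Corollary 7.1** *The polytope $P(K(n))$ has $e^{\Theta(n)}$ knapsack facets. A fraction at most $e^{-cn}$ of them absorbs all but a fraction $e^{-cn}$ of the shots.*

*Proof* Lemma 2.3 with $\sigma=n$ bounds the number of facets from above, and Theorem 1.1(b) with $\delta=e^{-n}$ bounds it from below. For the second claim, apply Theorem 1.1(a) with $\delta=e^{-\varepsilon n}$ and a small constant $\varepsilon>0$. □

## Appendix: Lemma 6.3

*Proof* We first bound the contribution of one short block. Let $B\subseteq[1,n]$ be an interval of at most $W$ integers. Let $l$ be an integer such that $l-B$ is contained in $[1,n]$ and disjoint from $B$. Put

$$Z=|\{a\in B:\ d_a>0,\ d_{l-a}>0\}|.$$

Suppose that $i_1<\dots<i_k$ are counted by $Z$. For each $r<k$, all the sums $X_{i_r}+\dots+X_j$ with $i_r\le j<i_{r+1}$ are then positive. The same holds between consecutive points of $l-i_k,\dots,l-i_1$. These $2(k-1)$ events involve disjoint sets of increments, so they occur together with probability $\prod_{r<k}\rho(i_{r+1}-i_r)^2$.

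By (20), $\sum_{g=1}^{W}\rho(g)^2\le C_2\Lambda$ for an absolute constant $C_2\ge1$. Therefore, for $k\ge1$,

$$\mathbb E_\theta\binom Zk\le W(C_2\Lambda)^{k-1},\qquad\text{and hence}\qquad\mathbb E_\theta\Big(1+\frac1{2C_2\Lambda}\Big)^Z\le 1+W\le n .$$

Thus $\Pr_\theta(Z\ge z)\le ne^{-cz/\Lambda}$, which gives $\|Z\|_{2p}\le C\Lambda^2$. The sub-Gaussian tails give $\|\max_{a\le n}d_a^2\|_{2p}\le C\Lambda$.

Let $Y$ be the maximum of $\sum_{a\in B}d_ad_{l-a}$ over the $O(n^3)$ admissible pairs $(B,l)$. By Hölder's inequality,

$$\|Y\|_p\le C\Lambda^3.\tag{22}$$

Now cut $L$ into at most $2n/W$ consecutive blocks $B$, all but the last of length $W$. Define the matrices

$$A_B=\Big(\zeta(a,a')\sqrt{d_ad_{a'}}\;d_{a''}\mathbf 1[a''\in B]\Big)_{a,a'} .$$

For each row, $\sum_{a'}|A_B(a,a')|\sqrt{d_{a'}}\le4Y\sqrt{d_a}$, and the corresponding bound holds for each column. Rows and columns with zero demand vanish. Schur's test with the weights $\sqrt{d_a}$ therefore gives $\|A_B\|\le4Y$.

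Condition on $(d_a)_{a\in I\cup J}$. This family is independent of $(d_a)_{a\in L}$, because $d_a$ depends only on $X_a,\dots,X_{a+W-1}$. So the matrix in the lemma is the sum of the $A_B$ minus their conditional means. The matrices of the even numbered blocks are conditionally independent, and so are those of the odd numbered blocks. We treat the two classes separately.

By symmetrization, the $L^p$-norm of the centered sum over one class is at most twice that of $\|\sum_B\varepsilon_BA_B\|$, where the $\varepsilon_B$ are independent uniform signs. For fixed matrices with at most $n$ rows and columns, the matrix Rademacher inequality [16] gives

$$\Pr\nolimits_\varepsilon\Big(\Big\|\sum_B\varepsilon_BA_B\Big\|>y\Big(\sum_B\|A_B\|^2\Big)^{1/2}\Big)\le2ne^{-y^2/2}\qquad(y\ge0).$$

Integrating this bound, and using $p\ge\log n$ and (22), shows that the required $L^p$-norm is at most

$$C\sqrt p\,\sqrt{n/W}\,\|Y\|_p\le C\Lambda^3\sqrt{n\theta^2}.$$

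For a row sum, apply the same argument to the $1\times1$ matrices $\sum_{a'}\zeta(a,a')d_{a'}d_{a''}\mathbf 1[a''\in B]$. These are also bounded by $4Y$ in absolute value. □

## References

1. Angel, O., Balka, R., Peres, Y.: Increasing subsequences of random walks. Math. Proc. Camb. Philos. Soc. **163**, 173–185 (2017)
2. Aráoz, J.: Polyhedral neopolarities. Ph.D. Thesis, University of Waterloo (1974)
3. Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. **47**, 549–595 (1993)
4. Bonifas, N., Di Summa, M., Eisenbrand, F., Hähnle, N., Niemeier, M.: On sub-determinants and the diameter of polyhedra. Discrete Comput. Geom. **52**, 102–115 (2014)
5. Chopra, S., Shim, S., Steffy, D.E.: A few strong knapsack facets. In: Modeling and Optimization: Theory and Applications, Springer Proc. Math. Stat. **147**, 77–94 (2015)
6. Chopra, S., Shim, S., Steffy, D.E.: A concise characterization of strong knapsack facets. Discrete Appl. Math. **253**, 136–152 (2019)
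7. Dash, S., Günlük, O.: Identifying important facets of the master polyhedra. IBM Research Report RC23169 (2004)
8. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**, 451–558 (1969)
9. Gomory, R.E., Johnson, E.L., Evans, L.: Corner polyhedra and their connection with cutting planes. Math. Program. **96**, 321–339 (2003)
10. Gross, O., Wagner, R.: A continuous Colonel Blotto game. RAND Research Memorandum RM-408 (1950)
11. Hunsaker, B., Johnson, E.L., Tovey, C.A.: Polarity and the complexity of the shooting experiment. Discrete Optim. **5**, 541–549 (2008)
12. Lueker, G.S.: Bin packing with items uniformly distributed over intervals $[a,b]$. In: Proc. 24th Annual Symposium on Foundations of Computer Science, 289–297 (1983)
13. Rhee, W.T., Talagrand, M.: Some distributions that allow perfect packing. J. ACM **35**, 564–578 (1988)
14. Shim, S., Chopra, S., Cao, W.: The worst case analysis of strong knapsack facets. Math. Program. **162**, 465–493 (2017)
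15. Spitzer, F.: A combinatorial lemma and its application to probability theory. Trans. Am. Math. Soc. **82**, 323–339 (1956)
16. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
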